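\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\Dom}{\mathcal{D}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{\LARGE \bf A Short Proof of the Threshold Theorem for the\\ Multi-Layer SIS Model with an Infrastructure Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The layered networked susceptible-infected-water-susceptible (SIWS) model couples a human contact network to an infrastructure network. The main theorem of Par\'e et al.\ on this model assumes that the coupled network is strongly connected, that all healing and decay rates are positive, and that the reproduction number exceeds one. It asserts that there is a unique endemic equilibrium, which is stable and attracts every nonzero state. First, we give a short, self-contained proof of this theorem. The equilibrium is obtained by maximizing a linear function on a compact set. One bound on a linear system, applied twice, then gives uniqueness, stability, and exponential convergence together. No fixed-point theorem, Perron--Frobenius theorem, invariance principle, or nonlinear comparison theorem is used. Second, with the same bound and a Perron vector, we reprove global stability of the healthy state when the reproduction number is at most one. Third, we allow zero decay rates at infrastructure nodes that have an outflow. With the other hypotheses unchanged, the endemic theorem then holds if, and only if, every infrastructure node has a flow path to a node with positive decay rate.
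\end{abstract}

\section{Introduction}

A disease that confers no immunity can remain in a population indefinitely. The first things one asks of a model of such a disease are whether it persists, and at what level. For the networked susceptible-infected-susceptible (SIS) model on a strongly connected graph, Lajmanovich and Yorke \cite{ly} gave the answer. The disease dies out if the reproduction number is at most one, and otherwise every nonzero state converges to a unique endemic equilibrium.

This result has been proved in several ways. Stability of the endemic equilibrium is obtained from two Lyapunov functions in \cite{ly}, from Lyapunov functions and Metzler matrix theory in \cite{fall}, from a logarithmic function and the matrix-tree theorem in \cite{shuai}, and from a diagonal quadratic function in \cite{khanafer}; see \cite[Remark~1]{khanafer} for a comparison. In \cite{mei}, existence is obtained by monotone iteration and uniqueness by a ratio argument. The result also follows from general theorems on cooperative systems with concave or sublinear vector fields \cite{smith,zhao}, in which case the work lies in the proofs of those theorems.

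Pathogens also travel through water systems and other shared infrastructure. The susceptible-infected-water-susceptible (SIWS) model accounts for this. Its endemic behavior was analyzed for one shared resource in \cite{janson}, and for a network of resources by Par\'e, Janson, Gracy, Liu, Sandberg, and Johansson \cite{pare}. The main result of the latter paper, \cite[Theorem~2]{pare}, is our subject. Its proof consists of three separate arguments: Brouwer's theorem for existence, a ratio argument for uniqueness, and a quadratic Lyapunov function for convergence.

We show that elementary facts about linear systems suffice. The deviation from the endemic equilibrium solves a linear equation with a diagonal damping term that grows with the state. Discarding the damping shows that a positive trajectory stays above a multiple of the equilibrium. This bounds the damping from below, and the same estimate, repeated with that bound, gives exponential decay.

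Several ingredients have precedents. The equation for the deviation appears in \cite[Theorem~4]{khanafer} and \cite{pare}, where it is used to differentiate a Lyapunov function. Our linear lemma is standard in positive systems theory, comparison with multiples of the equilibrium goes back at least to \cite{ly}, and taking a largest subsolution is the idea behind Perron's method and Tarski's theorem \cite{tarski}. The closest argument known to us is that of Prasse and Van Mieghem \cite[Proposition~4]{prasse}, who turn a lower bound on a trajectory into a linear bound on its deviation. They treat the discrete-time SIS model with initial states below the equilibrium, whose existence and uniqueness they quote. Discrete-time global stability results are given in \cite{liu} for SIS and in \cite{cui} for layered SIWS models. What we add is the two-step use of a single linear bound, which covers all nonzero initial states and the undamped infrastructure nodes, and makes a separate proof of uniqueness unnecessary.

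{\em Paper Contributions:}
Suppose that the coupled network is strongly connected, that the healing rates are positive, and that each infrastructure node has decay or outflow.
\begin{enumerate}[label=(\roman*)]
\item For positive decay rates and reproduction number above one, we give a short proof of \cite[Theorem~2]{pare} in full, together with an exponential estimate; see Theorem~\ref{thm:endemic}. This is the main contribution.
\item For reproduction number at most one, we reprove \cite[Theorem~1]{pare} on the healthy state; see Theorem~\ref{thm:healthy}.
\item For reproduction number above one, we determine exactly which decay rates may vanish, a case left to simulation in \cite{pare}; see Theorem~\ref{thm:drain}.
\end{enumerate}

{\em Paper Organization:}
Section~\ref{sec:model} contains the model and two short lemmas. Section~\ref{sec:analysis} states the theorems and compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix. The proof of Theorem~\ref{thm:endemic} depends only on Section~\ref{sec:model}.

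{\em Notation:}
Let $[n]=\{1,\dots,n\}$, and let $\0$ and $\1$ be the vectors of zeros and of ones. Inequalities between vectors or matrices, and absolute values, are entrywise. We write $a>b$ when $a\ge b$ and $a\neq b$, and $a\gg b$ when the inequality is strict in every entry. For $v\gg\0$, put $\|u\|_v=\max_i|u_i|/v_i$, so that $|u|\le\|u\|_v\,v$. The spectral radius is $\rho(\cdot)$. A square matrix is \emph{Metzler} if its off-diagonal entries are nonnegative, and \emph{irreducible} if its nonzero off-diagonal entries form a strongly connected digraph.

\section{The Model}\label{sec:model}

This section recalls the model of \cite{pare} and proves the positivity properties that we need.

\subsection{The layered networked SIWS model}

There are $n\ge1$ population groups and $m\ge1$ infrastructure nodes. The infected fraction $x_i$ of group $i$ and the pathogen concentration $w_j$ at node $j$ satisfy
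\begin{align}
\dot x_i&=-\delta_ix_i+(1-x_i)(Bx+B_ww)_i,\label{eq:x}\\
\dot w_j&=-\delta^w_jw_j+\sum_{k\ne j}(\alpha_{kj}w_k-\alpha_{jk}w_j)+(C_wx)_j.\label{eq:w}
\end{align}
Here $\delta_i$ is a healing rate, $\delta_j^w$ is a decay rate, and $\alpha_{kj}$ is the rate of flow from node $k$ to node $j$. The matrices $B$, $B_w$, and $C_w$ hold the person-to-person, infrastructure-to-person, and person-to-infrastructure rates.

Write the flow term as $(A_ww)_j$. The columns of $A_w$ sum to zero. Let $\diag(A_w)$ be its diagonal part, let $D=\diag(\delta_i)$ and $D_w=\diag(\delta_j^w)$, and put
\begin{align*}
B_f&=\begin{bmatrix}B&B_w\\C_w&A_w-\diag(A_w)\end{bmatrix},\qquad z=\begin{bmatrix}x\\w\end{bmatrix},\\
D_f&=\begin{bmatrix}D&0\\0&D_w-\diag(A_w)\end{bmatrix}.
\end{align*}
For $u\in\R^{n+m}$, let $X(u)=\diag(u_1,\dots,u_n,0,\dots,0)$. The model becomes
\begin{equation}\label{eq:full}
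\begin{gathered}
\dot z=f(z)\coloneqq M(z)z,\\
M(z)\coloneqq-D_f+(I-X(z))B_f,
\end{gathered}
\end{equation}
on the state space $\Dom=[0,1]^n\times[0,\infty)^m$. The equilibrium $\0$ is the \emph{healthy state}. Any other equilibrium in $\Dom$ is \emph{endemic}.

Define the diagonal matrix $K(z)=X(B_fz)$, which is linear in $z$. If $\tilde z$ is any equilibrium, then for all $z\in\R^{n+m}$,
\begin{align}
f(z)&=M(\tilde z)z-X(z-\tilde z)B_fz\nonumber\\
&=\big(M(\tilde z)-K(z)\big)(z-\tilde z),\label{eq:key}
\end{align}
because $M(\tilde z)\tilde z=\0$ and $X(u)v=X(v)u$.

\subsection{Problem Statements}\label{sec:problems}

We seek elementary answers to three questions about \eqref{eq:full}.
\begin{enumerate}[label=(\roman*)]
\item\label{q1} When is the healthy state stable and globally attractive?
\item\label{q2} When is there a unique endemic equilibrium that is stable and attracts every nonzero state?
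\item\label{q3} What changes if some decay rates are zero?
\end{enumerate}

\subsection{Positivity Assumptions}

\begin{assum}\label{as:weak}
All rates in \eqref{eq:x}--\eqref{eq:w} are nonnegative, and the diagonal entries of $D_f$ are positive.
\end{assum}

\begin{assum}\label{as:strong}
All rates in \eqref{eq:x}--\eqref{eq:w} are nonnegative, $\delta_i>0$ for $i\in[n]$, and $\delta_j^w>0$ for $j\in[m]$.
\end{assum}

These correspond to Assumptions~1 and~2 of \cite{pare}, and the second implies the first. Under either, $M(z)$ is Metzler for $z\in\Dom$, and $K(u)\ge0$ for $u\ge\0$. The \emph{reproduction number} is $R_0=\rho(D_f^{-1}B_f)$.

The following standard facts are our only tool.

\begin{lem}\label{lem:linear}
Let $L$ be an irreducible Metzler matrix, and let $\Lambda(t)$ be diagonal and continuous on $[0,T]$. Let $\Phi$ be the transition matrix of $L-\Lambda(t)$, that is, $\dot\Phi=(L-\Lambda(t))\Phi$ and $\Phi(0)=I$.
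\begin{enumerate}[label=(\roman*)]
\item\label{l:pos} $\Phi(t)\gg0$ for $0<t\le T$. In particular, $e^{tL}\gg0$ for $t>0$.
\item\label{l:comp} If $\Lambda\ge0$ on $[0,T]$, then $\Phi(t)\le e^{tL}$ on $[0,T]$.
\item\label{l:decay} If $v\gg\0$, $Lv\le\0$, and $Lv\ne\0$, then there is $\theta\in(0,1)$ with $e^{tL}v\le\theta^{\lfloor t\rfloor}v$ for all $t\ge0$.
\end{enumerate}
\end{lem}

{\em Proof:}
Choose $a$ with $L+aI\ge0$ and $\Lambda(t)\le aI$ on $[0,T]$. Then $A(t)\coloneqq L+2aI-\Lambda(t)\ge L+aI\ge0$. Picard iteration gives the Peano--Baker series
\[
e^{2at}\Phi(t)=I+\int_0^t\!A(s)\,ds+\int_0^t\!\!\int_0^s\!A(s)A(r)\,dr\,ds+\cdots.
\]
Term by term, this is at least $e^{t(L+aI)}$. The latter is entrywise positive for $t>0$, since by irreducibility each entry is positive in some power of $L+aI$. This proves \ref{l:pos}. If $\Lambda\ge0$, then $A(t)\le L+2aI$, so the series is at most $e^{t(L+2aI)}$. This proves \ref{l:comp}. In \ref{l:decay}, the derivative of $e^{tL}v$ is $e^{tL}Lv\ll\0$ for $t>0$. Hence $e^{tL}v$ decreases, and $e^Lv\le\theta v$ for some $\theta\in(0,1)$. Iterating this inequality gives \ref{l:decay}.~$\square$

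\begin{lem}\label{lem:pos}
Let Assumption~\ref{as:weak} hold and let $B_f$ be irreducible. A solution of \eqref{eq:full} with $z(0)\in\Dom\setminus\{\0\}$ exists for all $t\ge0$, stays in $\Dom$, and satisfies
\begin{equation}\label{eq:pos}
\0\ll z(t)\le e^{t(B_f-D_f)}z(0),\qquad t>0.
\end{equation}
\end{lem}

{\em Proof:}
At the equilibrium $\0$, \eqref{eq:key} reads $\dot z=(B_f-D_f-K(z))z$. While the solution exists, Lemma~\ref{lem:linear}\ref{l:pos} gives the lower bound in \eqref{eq:pos}. Thus $K(z(t))\ge0$, and Lemma~\ref{lem:linear}\ref{l:comp} gives the upper bound, which excludes blow-up. Finally, $x_i$ cannot exceed $1$, since $\dot x_i=-\delta_i<0$ when $x_i=1$.~$\square$

\section{Stability analysis of the equilibria}\label{sec:analysis}

We take the questions of Section~\ref{sec:problems} in order. The first two theorems are numbered as in \cite{pare}.

\subsection{Global Stability of the Healthy State}

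\begin{thm}\label{thm:healthy}
Under Assumption~\ref{as:weak}, let $B_f$ be irreducible and $R_0\le1$. Then $\0$ is stable, and every solution of \eqref{eq:full} starting in $\Dom$ converges to it.
\end{thm}
{\em Proof:} See Appendix.~$\square$

This answers Question~\ref{q1}, including the critical case $R_0=1$.

\subsection{Analysis of the endemic behavior}

The next statement is \cite[Theorem~2]{pare}, with the estimate \eqref{eq:rate} added.

\begin{thm}\label{thm:endemic}
Under Assumption~\ref{as:strong}, let $B_f$ be irreducible and $R_0>1$. Then \eqref{eq:full} has exactly one endemic equilibrium $\tilde z$. It satisfies $\tilde z\gg\0$ and is asymptotically stable, and every solution starting in $\Dom\setminus\{\0\}$ converges to it. Moreover, for each $c\in(0,1]$ there is $\theta_c\in(0,1)$ such that
\begin{equation}\label{eq:rate}
\|z(t)-\tilde z\|_{\tilde z}\le\theta_c^{\lfloor t\rfloor}\,\|z(0)-\tilde z\|_{\tilde z},\qquad t\ge0,
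\end{equation}
whenever $z(0)\in\Dom$ and $z(0)\ge c\tilde z$.
\end{thm}
{\em Proof:} See Appendix.~$\square$

Theorem~\ref{thm:endemic} answers Question~\ref{q2}. By Lemma~\ref{lem:pos}, each nonzero solution satisfies $z(1)\ge c\tilde z$ for some $c\in(0,1]$, and so converges exponentially.

\begin{rem}
We compare the proof with the two established routes to this theorem.
\begin{enumerate}[label=\roman*)]
\item The proof in \cite{pare} constructs an auxiliary map and an invariant box, applies Brouwer's theorem, and proves uniqueness separately. It then invokes a diagonal Lyapunov inequality for singular Metzler matrices and analyzes the equality cases with the Perron--Frobenius and Rayleigh--Ritz theorems. None of these steps occurs here.
\item The method of cooperative systems \cite{smith,zhao}, written out for \eqref{eq:full}, uses strict positivity, a nonlinear comparison principle, families of subsolutions and supersolutions, convergence of the monotone trajectories starting from them, and a sublinearity argument to identify the limits. We keep only strict positivity, one subsolution, and the linear comparison read off from the series in Lemma~\ref{lem:linear}.
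\end{enumerate}
\end{rem}

\begin{rem}
The damping $K(z)$ in \eqref{eq:key} degenerates in two ways. It vanishes at the healthy state, and its last $m$ diagonal entries vanish everywhere. The first application of Lemma~\ref{lem:linear}\ref{l:comp} in the proof deals with the former, by keeping the trajectory away from $\0$. Lemma~\ref{lem:linear}\ref{l:decay} deals with the latter, since it needs damping at just one node.
\end{rem}

\subsection{Infrastructure Nodes without Decay}

A simulation in \cite{pare}, in which only one decay rate is positive, suggests that Assumption~\ref{as:strong} can be weakened. Our proof uses the positivity of the decay rates only to bound one set, and this leads to the exact condition. Call an infrastructure node $k$ \emph{drained} if there is a path of distinct nodes $k=k_0,\dots,k_r$, with $r\ge0$, such that $\alpha_{k_{l-1}k_l}>0$ for $1\le l\le r$ and $\delta^w_{k_r}>0$.

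\begin{thm}\label{thm:drain}
Under Assumption~\ref{as:weak}, let $B_f$ be irreducible and $R_0>1$. If every infrastructure node is drained, then all conclusions of Theorem~\ref{thm:endemic} hold. Otherwise, \eqref{eq:full} has no endemic equilibrium.
\end{thm}
{\em Proof:} See Appendix.~$\square$

This answers Question~\ref{q3}. In particular, if the infrastructure network is itself strongly connected, then one positive decay rate is enough.

\section{Conclusion}\label{sec:conclusion}

For the strongly connected layered SIWS model, we have reduced the endemic theorem of \cite{pare} to a maximization on a compact set and two applications of one linear bound. The argument also gives exponential convergence and identifies the decay rates that may vanish. The factor $\theta_c$ depends on the equilibrium, and it would be useful to have good bounds for it in terms of the rates and the graph alone.

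\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:healthy}}

In this proof only, we use the Perron--Frobenius theorem: an irreducible nonnegative matrix has an eigenvector $p\gg\0$ whose eigenvalue is its spectral radius \cite[Theorem~2.7]{varga}. Thus $B_fp=R_0D_fp$ for some $p\gg\0$, and $L\coloneqq B_f-D_f$ satisfies $Lp\le\0$. The derivative $e^{tL}Lp$ of $e^{tL}p$ is nonpositive, so $e^{tL}p\le p$. By \eqref{eq:pos}, applied from any starting time, $\|z(t)\|_p$ is nonincreasing. This proves stability.

Let $\ell=\lim_{t\to\infty}\|z(t)\|_p$, and let $y(t)$ be the solution starting at a limit point of the bounded sequence $z(1),z(2),\dots$. By continuous dependence on initial data, $\|y(t)\|_p=\ell$ for all $t\ge0$. Suppose that $\ell>0$. By Lemma~\ref{lem:pos}, there is $c>0$ with $y(t)\ge cp$ on $[1,2]$. With $L_c=L-cK(p)$, we have
\[
\dot y=\big(L_c-K(y-cp)\big)y,\quad L_cp\le-cR_0X(p)D_fp<\0.
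\]
Lemma~\ref{lem:linear}, applied on $[1,2]$, gives $y(2)\le\ell e^{L_c}p\le\theta\ell p$ with $\theta<1$. This contradicts $\|y(2)\|_p=\ell$. Hence $\ell=0$.~$\square$

\subsection*{Proof of Theorem~\ref{thm:endemic}}

We construct an equilibrium, prove \eqref{eq:rate}, and read off the remaining claims.

\medskip
\noindent\textit{Part 1 -- Proof of existence}

Let $\mathcal S=\{z\in\Dom:f(z)\ge\0\}$. Summing the right-hand sides of \eqref{eq:w} cancels the flows, so on $\mathcal S$ we have $\sum_j\delta_j^ww_j\le\1^\top C_w\1$. Since every $\delta_j^w$ is positive, the closed set $\mathcal S$ is compact.

It contains a nonzero point. Indeed, let $\xi$ be a complex eigenvector of $D_f^{-1}B_f$ for an eigenvalue of modulus $R_0$, and put $p=|\xi|$. The triangle inequality gives $B_fp\ge R_0D_fp$. As $R_0>1$, for small $\epsilon>0$ we have $\epsilon p\in\Dom$ and
\[
f(\epsilon p)\ge\epsilon\big(R_0(I-\epsilon X(p))-I\big)D_fp\ge\0.
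\]

Let $\tilde z=(\tilde x,\tilde w)$ maximize $\1^\top z$ on $\mathcal S$. Then $\tilde z>\0$. Also $\tilde x\ll\1$, because $x_i=1$ forces $f_i(z)=-\delta_i<0$. Hence $\tilde M\coloneqq M(\tilde z)$ is an irreducible Metzler matrix.

Suppose that $f_i(\tilde z)>0$ for some $i\in[n+m]$, and increase $\tilde z_i$ by a small $h>0$. The point stays in $\Dom$, the entry $f_i$ stays positive, and each $f_k$ with $k\neq i$ changes by $h\tilde M_{ki}\ge0$. The new point lies in $\mathcal S$, contrary to maximality. Therefore $f(\tilde z)=\tilde M\tilde z=\0$. It follows that $e^{t\tilde M}\tilde z=\tilde z$ for all $t$, and so $\tilde z\gg\0$ by Lemma~\ref{lem:linear}\ref{l:pos}.

\medskip
\noindent\textit{Part 2 -- Proof of the estimate \eqref{eq:rate}}

Let $z(0)\in\Dom$ satisfy $z(0)\ge c\tilde z$, where $0<c\le1$. By \eqref{eq:key},
\[
z(t)-\tilde z=\Phi(t)\big(z(0)-\tilde z\big),
\]
where $\Phi$ is the transition matrix of $\tilde M-K(z(t))$. Since $z(t)\ge\0$ by Lemma~\ref{lem:pos}, Lemma~\ref{lem:linear} gives $0\le\Phi(t)\le e^{t\tilde M}$. Thus $\Phi(t)\tilde z\le\tilde z$, and
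\[
z(t)\ge\tilde z-(1-c)\Phi(t)\tilde z\ge c\tilde z\qquad\text{for all }t\ge0.
\]

Now put $M_c=\tilde M-cK(\tilde z)$, which is again irreducible and Metzler. Then
\[
\tilde M-K(z(t))=M_c-K\big(z(t)-c\tilde z\big),
\]
and we have just shown that $K(z(t)-c\tilde z)\ge0$. A second application of Lemma~\ref{lem:linear}\ref{l:comp} gives $\Phi(t)\le e^{tM_c}$. Moreover, $M_c\tilde z=-cX(\tilde z)B_f\tilde z<\0$, because $\tilde z\gg\0$ and the irreducible matrix $B_f$ has no zero row. By Lemma~\ref{lem:linear}\ref{l:decay}, there is $\theta_c\in(0,1)$, independent of the solution, such that
\begin{align*}
|z(t)-\tilde z|&\le\|z(0)-\tilde z\|_{\tilde z}\;e^{tM_c}\tilde z\\
&\le\|z(0)-\tilde z\|_{\tilde z}\;\theta_c^{\lfloor t\rfloor}\tilde z.
\end{align*}
This is \eqref{eq:rate}.

\medskip
\noindent\textit{Part 3 -- Stability, convergence, and uniqueness}

If $\|z(0)-\tilde z\|_{\tilde z}\le1/2$, then \eqref{eq:rate} applies with $c=1/2$, so $\tilde z$ is asymptotically stable. If $z(0)\in\Dom\setminus\{\0\}$, then $z(1)\gg\0$ by Lemma~\ref{lem:pos}. So \eqref{eq:rate} applies from time $1$ with some $c$, and $z(t)\to\tilde z$. In particular, every endemic equilibrium, being a constant nonzero solution, equals $\tilde z$.~$\square$

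\subsection*{Proof of Theorem~\ref{thm:drain}}

Suppose that every node is drained. The preceding proof used more than Assumption~\ref{as:weak} only to show that $\mathcal S$ is bounded, so it suffices to check this. For $z\in\mathcal S$, summing \eqref{eq:w} gives
\[
\sum_jf_{n+j}(z)+\sum_j\delta_j^ww_j=\1^\top C_wx\le\Gamma\coloneqq\1^\top C_w\1.
\]
Every term on the left is nonnegative, and hence at most $\Gamma$. Thus $w_j$ is bounded on $\mathcal S$ whenever $\delta_j^w>0$. For $k\ne j$, \eqref{eq:w} also gives
\[
\alpha_{kj}w_k\le f_{n+j}(z)+d_jw_j\le\Gamma+d_jw_j,
\]
where $d_j=(D_f)_{n+j,n+j}$. So if $w_j$ is bounded and $\alpha_{kj}>0$, then $w_k$ is bounded. Following the flow paths backwards bounds all of $w$.

Now suppose that the set $U$ of undrained nodes is nonempty. There is no decay in $U$, and no flow leaves $U$. Therefore
\[
\sum_{j\in U}f_{n+j}(z)=\sum_{j\in U}\Big((C_wx)_j+\sum_{k\in[m]\setminus U}\alpha_{kj}w_k\Big).
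\]
The right-hand side is a linear form with nonnegative coefficients, and at least one coefficient is positive because $B_f$ is irreducible. Hence no $z\gg\0$ is an equilibrium. By Lemma~\ref{lem:pos}, an endemic equilibrium would satisfy $z\gg\0$, so there is none.~$\square$

\end{document}
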